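# A Short Proof of Delay-Optimal Scheduling in Wireless Power Transfer Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wirelessly powered transmitter must deliver a sequence of packets over an AWGN channel as early as possible. It charges at a constant speed, cannot charge while sending, and loses the energy that reaches a full battery. Shan, Luo, Wu and Shen showed that an optimal schedule can use one constant rate, the *wOPT rate*, in all cycles but the last. They also showed that a greedy online algorithm using this rate is 1.16-competitive if the battery is initially empty. This paper gives short, self-contained proofs of both results. One energy balance and one tangent inequality show that the greedy schedule becomes optimal once its last sending phase is sped up to exhaust the battery. The argument covers every battery capacity and initial energy at once. The competitive ratio follows by integrating a scalar inequality, which is proved by hand. We also determine exactly when every optimal schedule has the stated form, and replace the original offline pseudocode, which is not always optimal as printed.**

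***Index Terms*—Wireless power transfer, completion time, rate scheduling, optimality condition, competitive analysis.**

## I. Introduction

Wireless power transfer (WPT) lets a small device run on energy that it receives by radio. If charging and sending share the same hardware, the device has to alternate between them. Fast sending wastes energy, which then takes time to replace, while slow sending wastes time directly.

Shan, Luo, Wu and Shen [1] studied this trade-off for packets that arrive over time. Their main result solves the offline problem: a constant rate $r_s$, which depends only on the charging speed, is optimal in every cycle but the last, and an optimal schedule can be computed efficiently [1, Theorems 3 and 4]. They also showed that a greedy online algorithm is 1.16-competitive from an empty battery [1, Section VI].

The chief difficulty is the finite battery. The proof in [1] reaches it through a single-packet problem and its dual, three structural lemmas, an induction for large batteries, two exchange lemmas, and a rearrangement of departure curves inside a parallelogram. The online analysis then passes through the large-battery case again, and ends with a maximum that is found numerically from a plotted function.

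This paper makes the following contributions.

- We prove the offline result with one chain of inequalities, Eq. (6). Two schedules are compared only from the last overflow of one of them. At that moment its battery is full and nothing is waiting, so the other cannot be in a better state. The capacity plays no further part in the comparison.
- We obtain an optimal schedule from the online schedule by changing only its last sending phase. For $n$ packets this takes $O(n)$ steps, if a run of identical cycles is stored with a count.
- We derive the online bound in one line from a scalar inequality. With initial energy $E_0$ and charging speed $p$, it reads $ALG<1.16\,OPT+0.16\,E_0/p$.

Three details of the offline statements in [1] cannot hold literally. Section V-C identifies them and explains what is proved in their place. No result of [1] is used in our proofs.

Section II reviews earlier work and Section III states the problem. Section IV introduces the *wOPT rate*. Sections V and VI treat the offline and online problems, and Section VII concludes.

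## II. Related Work

Ju and Zhang [3] proposed the harvest-then-transmit protocol and maximized its throughput. The delay problem considered here is due to Shan *et al.* [2], [1]. The journal version [1] reworks the offline proof of [2], and we know of no later simplification. We take from [1] the rate $r_s$, the online algorithm, and the loop that accelerates the last phase. The cost function (3) appears there for a single packet, and the two cases of our Lemma 3 appear in its Appendix D.

The accelerating loop descends from the lazy scheduling of Uysal-Biyikoglu *et al.* [4] and the completion time algorithm of Yang and Ulukus [5]. Bunde [6] treats the corresponding makespan problem for processors. Bacinoglu *et al.* [7] describe optimal power levels as the highest ones that can be maintained, and we use the same view.

The cost (3) has the form of a transmit power plus a circuit power. In that setting $r_s$ is the familiar most energy-efficient rate [8], or critical speed [9]. Xu and Zhang [10] found that throughput is maximized by bursts at this rate followed by continuous sending at non-decreasing rates. Nan *et al.* [11] minimize energy under packet deadlines, and Orhan *et al.* [12] minimize completion time with an unlimited battery. In these models, sending does not interrupt an energy supply.

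Certifying a schedule by Lagrange multipliers is also standard; see Bansal *et al.* [13] and [11], [12]. The function $\lambda$ in Lemma 2 is such a multiplier, written out explicitly. Kumar *et al.* [14] use energy conservation to compute the makespan of a device that stops to recharge, for fixed-speed jobs all available at time zero. What we add is the application of such a certificate to the greedy schedule, starting at its last overflow.

## III. Problem Formulation

### A. System Model

Packet $i$ has size $B_i>0$ and arrives at time $a_i$, where $0\le a_1<\dots<a_n$. Write

$$S(t)=\sum_{i:\,a_i\ge t}B_i,\qquad S_i=S(a_i),\qquad B=S_1 .$$

The transmitter chooses a bounded measurable rate function $r(t)\ge0$. Up to its *completion time* $T$, it alternates between finitely many *charging phases*, where $r=0$, and *sending phases*, where $r>0$. The last phase is a sending phase, and $r=0$ after $T$. A sending phase and the charging phase before it, if any, form a *cycle*. Rate functions that agree almost everywhere are identified.

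The battery has capacity $E_b\in(0,\infty]$. Its level $E(t)$ starts at a finite value $E_0\in[0,E_b]$. During sending, the level falls at speed $2^{r(t)}-1$. During charging, it rises at speed $p>0$ until it reaches $E_b$. After that the battery *overflows*, and the incoming energy is lost, as in [1, Section V-B].

### B. The Scheduling Problem

*Definition 1:* A *schedule* is a rate function with $E(t)\ge0$ on $[0,T]$ and

$$\int_0^\infty r=B,\qquad \int_t^\infty r\ \ge\ S(t)\quad\text{for all }t\ge0. \tag{1}$$

The delay minimization scheduling (DMS) problem asks for a schedule with the least completion time.

Condition (1) says that all data is sent, and none before it arrives. The *backlog* at time $t$ is the data that has arrived in $[0,t]$ and is still unsent.

*Definition 2:* A time $t$ is *clear* for $r$ if $\int_t^\infty r=S(t)$, that is, if all data that arrived strictly before $t$ has been sent.

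Time $0$ is clear, and so is the right end of any interval without backlog. If $t$ is clear for $r$, then by (1) every schedule $\tilde r$ satisfies

$$\int_t^\infty(\tilde r-r)\ \ge\ 0. \tag{2}$$

## IV. The *wOPT Rate*

A sending transmitter both spends energy and forgoes charging. We therefore define the *cost* of rate $y$ as

$$g(0)=0,\qquad g(y)=2^y-1+p\quad(y>0). \tag{3}$$

Then $E'=p-g(r)$, except during overflow, when $E'$ is smaller. Integration gives the *energy balance*

$$\int_s^T g(r)+E(T)\ \le\ E(s)+p(T-s),\qquad 0\le s\le T, \tag{4}$$

with equality if there is no overflow in $(s,T)$.

For $R>0$, let $\ell_R(y)=g(R)+g'(R)(y-R)$ be the tangent to $g$ at $R$. Its intercept $\ell_R(0)$ has derivative $-Rg''(R)<0$ with respect to $R$, and falls from $p$ to $-\infty$. Hence exactly one tangent passes through the origin. Its point of contact is the *wOPT rate* $r_s$. With $x=r_s\ln2$, the equation $\ell_{r_s}(0)=0$ reads

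$$p=1+(x-1)e^x. \tag{5}$$

Thus $r_s=\big(1+\mathcal W(\tfrac{p-1}{e})\big)/\ln 2$, where $\mathcal W$ is the principal branch of the Lambert function. This agrees with [1, Eq. (21)].

*Lemma 1:* If $R\ge r_s$ and $y\ge0$, then $g(y)\ge\ell_R(y)$. Equality holds exactly when $y=R$, or when $y=0$ and $R=r_s$.

*Proof:* For $y>0$ this is strict convexity. For $y=0$ it holds because $\ell_R(0)$ strictly decreases in $R$ and vanishes at $r_s$. □

We also write $\eta(y)=(2^y-1)/y$ for the battery energy used per bit at rate $y>0$. This function is continuous, strictly increasing and unbounded.

## V. The Offline Optimal Solution

We first give a sufficient condition for optimality, and then construct a schedule that meets it.

### A. An Optimality Condition

*Lemma 2:* Let $r$ be a schedule, and put $R(t)=\max\{r(t),r_s\}$ on $[0,T)$. Suppose that

- (a) the battery overflows only when there is no backlog;
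- (b) $r$ takes no value in $(0,r_s)$, and $R$ is a non-decreasing step function that jumps only at clear times;
- (c) $E(T)=0$.

Then $r$ is optimal. Moreover, let $s$ be the end of its last overflow, with $s=0$ if there is none. After time $s$, every optimal schedule sends at rate $r_s$ in all cycles but its last.

*Proof:* Let $\tilde r$ be a schedule with battery level $\tilde E$ and completion time $\tilde T\le T$. By (a), the time $s$ is clear for $r$. Since $r$ sends data after $s$, so does $\tilde r$ by (2), and hence $s<\tilde T$. Also $\tilde E(s)\le E(s)$, because either $s=0$ or $E(s)=E_b$.

Put $\lambda(t)=g'(R(t))$. Then

$$p(\tilde T-T)\ \ge\ \int_s^T\big(g(\tilde r)-g(r)\big)\ \ge\ \int_s^T\lambda\,(\tilde r-r)\ \ge\ 0. \tag{6}$$

For the first inequality, subtract the balance (4) for $r$ from the balance for $\tilde r$. The former is an equality with $E(T)=0$, and $g(\tilde r)=0$ after $\tilde T$.

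The second inequality holds pointwise. Indeed, Lemma 1 gives $g(\tilde r)\ge\ell_R(\tilde r)$, and with (b) it gives $g(r)=\ell_R(r)$.

For the third, (b) shows that on $[s,T)$ the function $\lambda$ is a positive combination of indicators of intervals $[t,T)$ with $t$ clear. Both rates vanish after $T$, so (2) applies to each term.

Hence $\tilde T=T$, and $r$ is optimal. For an optimal $\tilde r$, all of (6) is therefore tight, so $g(\tilde r)=\ell_R(\tilde r)$ almost everywhere on $[s,T)$. By Lemma 1, $\tilde r\in\{0,r_s\}$ where $R=r_s$, and $\tilde r=R>0$ where $R>r_s$. The latter set is empty or an interval ending at $T$, so it lies in the last sending phase of $\tilde r$. □

### B. An Optimal Solution for Every Battery Capacity

We begin with the online algorithm DMSP-Online of [1], started from an arbitrary initial energy.

**Algorithm 1** Greedy

Repeat until all packets have been sent:

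1. If there is no backlog, charge until the next arrival.
2. Otherwise, if the battery is empty, let $Q$ be the current backlog and charge to the level $\min\{\eta(r_s)Q,\,E_b\}$.
3. Send at rate $r_s$ until the battery or the backlog is empty.

Each iteration is one cycle, and there are finitely many (Appendix A). Line 2 causes no overflow and $R\equiv r_s$, so Greedy satisfies (a) and (b). Only (c) can fail.

*Lemma 3:* Either Greedy ends with an empty battery, or its last sending phase begins at a clear arrival time $a_k$.

*Proof:* If the last iteration charges in Line 2, it stores at most $\eta(r_s)Q$ and then sends at least $Q$ bits, which empties the battery. Otherwise its sending begins at an arrival that ends an interval without backlog, or at $a_1=0$. □

In the second case, we spend the leftover energy on speed.

**Algorithm 2** Sprint

1. Run Greedy. If it ends with an empty battery, return its schedule. Otherwise keep its schedule only up to the time $a_k$ of Lemma 3.
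2. Let $\rho$ solve $S_k\,\eta(\rho)=E(a_k)$. Let $\mu=\min_{i>k}\dfrac{S_k-S_i}{a_i-a_k}$, with $\mu=\infty$ if $k=n$.
3. If $\rho\le\mu$, send all remaining data at rate $\rho$ and return.
4. Otherwise let $i$ be the largest index attaining $\mu$. Send at rate $\mu$ until $a_i$, set $k=i$, and go to Line 2.

*Theorem 1:* For every packet set and all $p$, $E_b$ and $E_0$, the following hold.

1. Sprint returns an optimal schedule. Its sending rate is $r_s$ in every cycle but the last. In the last cycle, the sending rate is non-decreasing and at least $r_s$.
2. After the last overflow of Greedy, *every* optimal schedule sends at $r_s$ in all cycles but its last. If Greedy does not overflow after $a_1$, this holds from time $0$.
3. Sprint can be implemented in $O(n)$ steps, if a run of identical cycles is stored as one cycle and a count. Here an arithmetic operation, a rounding, or a solution for $r_s$ or $\rho$ counts as one step.

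*Proof:* If Sprint returns in Line 1, its schedule satisfies (a)–(c). Suppose it does not. Call a rate $y>0$ *sustainable* at a clear time $a_k$ if all remaining data can be sent at rate $y$, without pause, from $a_k$ on. By Definition 1, this means

$$S_k\,\eta(y)\le E(a_k)\qquad\text{and}\qquad y\le\mu .$$

So whenever some rate is sustainable, $\rho$ exists, and the chosen rate $\min\{\rho,\mu\}$ is the largest sustainable one.

Initially $r_s$ is sustainable, because Greedy finished with it. After Line 4, the time $a_i$ is clear, and the rate just used is still sustainable there. By induction the schedule is feasible, and the chosen rates are at least $r_s$, never decrease, and change only at clear times. This is (b). No charging is added, so (a) persists. Since $k$ increases, the algorithm ends in Line 3, which empties the battery and gives (c).

Parts 1 and 2 now follow from Lemma 2, since Sprint and Greedy have the same overflows and nothing can be sent before $a_1$. Part 3 is a count of steps, given in Appendix A. □

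If $E_b=\infty$, all charging can be moved to the front, since no bit then leaves earlier. This gives an optimal schedule with one cycle, as in the large-battery case of [1, Section V-A].

### C. Relation to the Original Statements

Theorem 1 differs from the wording of [1] in three places, and each difference is necessary.

*Which optimal schedules use $r_s$.* Theorem 3 of [1] can be read as a claim about every optimal schedule. That reading is true *if and only if* Greedy does not overflow after $a_1$.

Part 2 gives one direction. For the other, take an overflow after $a_1$ and the sending phase just before it. In the output of Sprint, stretch this phase by less than the duration of the overflow, sending the same data at a lower constant rate. No bit leaves earlier, less energy is used, and the battery is still full when the next sending phase begins. The new schedule is optimal and has a rate below $r_s$ in a cycle other than the last.

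*The algorithm.* Theorem 4 of [1] concerns Algorithm DMSP, whose Lines 3–4 always charge until time $E_b/p$ or later. Take $p=1$, $E_0=0$, $E_b=10$, and one packet of size $r_s=1/\ln2$ at time $0$. Charging for $e-1$ time units and sending for one finishes at time $e<10$. The printed pseudocode is therefore not always optimal, and Sprint takes its place.

*The running time.* The bound printed in [1] is $O(\min\{N,n^2\})$, where $N=\eta(r_s)B/E_b$. The term $N$ alone cannot bound the time, because it can stay constant while the input grows. Part 3 improves the term $n^2$ to $n$. Listing all cycles one by one takes $O(n+N)$ steps.

## VI. The Online Algorithm

Greedy uses no information about future packets. Let $ALG$ be its completion time and $OPT$ the offline minimum. The analysis needs one more line below the graph of $g$.

*Lemma 4:* For all $p>0$ and $y\ge0$,

$$p\Big(\frac{y}{r_s}-1\Big)<0.16\,g(y).$$

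*Proof:* See Appendix B. □

*Theorem 2:* For every packet set and all $p$, $E_b$ and $E_0$,

$$ALG<1.16\,OPT+0.16\,E_0/p .$$

In particular, $ALG<1.16\,OPT$ if the battery is initially empty.

*Proof:* If Greedy ends with an empty battery, it is optimal by Lemma 2. Otherwise $ALG=a_k+S_k/r_s$ by Lemma 3. Let $r$ be an optimal schedule and $T=OPT>a_k$. By (1), Lemma 4 and (4), in this order,

$$ALG-T\ \le\ \int_{a_k}^T\Big(\frac{r}{r_s}-1\Big)\ <\ \frac{0.16}{p}\int_0^T g(r)\ \le\ 0.16\Big(T+\frac{E_0}{p}\Big).\qquad\square$$

The reduction to Lemma 4 loses nothing. Take $E_0=0$, $E_b=\infty$, and one packet of size $y\ge r_s$ arriving at time $(2^y-1)/p$. Sprint sends it in one time unit and Greedy in $y/r_s$ time units. Hence $ALG/OPT=1+p(y/r_s-1)/g(y)$, and the competitive bound in turn implies the lemma.

## VII. Conclusions

We have given short proofs of the offline and online results of Shan *et al.* for a WPT transmitter with constant charging speed. Once forgone charging is counted as a cost of sending, the *wOPT rate* is the point where a line through the origin touches the cost curve. Integrating tangent inequalities from the last overflow shows that the greedy schedule needs to be changed only in its last sending phase. Integrating one further inequality shows that, from an empty battery, leaving that phase unchanged costs less than 16%.

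## Appendix

### A. Termination and Running Time

Let the packets be sent in order of arrival. Every iteration of Greedy, except possibly the first, charges in Line 1 or Line 2. Line 1 charges at most $n$ times.

Suppose Line 2 starts charging with backlog $Q$, and put $m=\max\{\lceil\eta(r_s)Q/E_b\rceil-1,\,0\}$. The $m$ iterations starting here each fill and drain the battery, whatever arrives meanwhile. The next iteration sends the rest of these $Q$ bits, and so completes a packet. There are therefore at most $n$ such groups of iterations.

Thus Greedy consists of at most $2n+1$ single cycles and at most $n$ runs of identical cycles, and one pass through the arrivals computes them. Each cycle in a run uses $E_b$ of the total energy $\eta(r_s)B$, so the runs contain at most $N$ cycles in all.

The indices chosen in Line 4 of Sprint are consecutive vertices of the lower convex hull of the points $(a_i,-S_i)$, $i\ge k$, for the initial $k$. The hull of $n$ points sorted by abscissa can be computed in $O(n)$ steps [15]. Each pass through Lines 2–4 then takes $O(1)$ steps. □

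### B. Proof of Lemma 4

The claim is immediate for $y\le r_s$. Otherwise put

$$x=r_s\ln2,\qquad u=(y-r_s)\ln2>0,\qquad z=\frac{25\,(x-1+e^{-x})}{4x}.$$

By (5), $p=e^x(x-1+e^{-x})$ and $g(y)=e^x(e^u-1+x)$. Since $y/r_s-1=u/x$, the claim becomes

$$zu-e^u+1<x .$$

If $z\le1$, the left side is at most $0$, and we are done. If $z>1$, its maximum over $u$ is $z\ln z-z+1$. It then suffices to prove

$$z\ln z-z+1\ <\ \tfrac{3}{16}\,z\big(z-\tfrac35\big)\ <\ x. \tag{7}$$

For the first inequality, let $D(z)=\ln z-1+\frac1z-\frac3{16}(z-\frac35)$. Then

$$D'(z)=-\frac{(3z-4)(z-4)}{16z^2},$$

so the maximum of $D$ on $[1,\infty)$ is at $1$ or $4$. Both $D(1)=-3/40$ and $D(4)=\ln4-1.3875$ are negative.

For the second inequality, let

$$H(x)=e^x\Big(1-x+\frac{625x^2}{88(6x+13)}\Big),\qquad\text{so that}\qquad H'(x)=\frac{xe^x(582x-689)(x-2)}{88(6x+13)^2}.$$

The minimum of $H$ on $[0,\infty)$ is at $0$ or $2$. Since $H(0)=1$ and $H(2)=3e^2/22>1$, we have $H\ge1$, that is,

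$$x-1+e^{-x}\le\frac{625x^2}{88(6x+13)} .$$

Put $K=44.39>\frac{25}{4}\cdot\frac{625}{88}$. Then $z\le Kx/(6x+13)$, or equivalently $13z\le x(K-6z)$. In particular $K-6z>0$. By the inequality of arithmetic and geometric means,

$$\tfrac3{16}\big(z-\tfrac35\big)(K-6z)=\frac{(6z-3.6)(K-6z)}{32}\le\frac{40.79^2}{128}<13,$$

because $40.79^2=1663.8241<1664$. Multiplying by $z/(K-6z)$ gives

$$\tfrac3{16}\,z\big(z-\tfrac35\big)<\frac{13z}{K-6z}\le x ,$$

which completes (7). □

## References

[1] F. Shan, J. Luo, W. Wu, and X. Shen, "Delay minimization for data transmission in wireless power transfer systems," *IEEE J. Sel. Areas Commun.*, 2019, doi: 10.1109/JSAC.2018.2872395.

[2] F. Shan, J. Luo, W. Wu, and X. Shen, "Optimal wireless power transfer scheduling for delay minimization," in *Proc. IEEE INFOCOM*, 2016.

[3] H. Ju and R. Zhang, "Throughput maximization in wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 13, no. 1, 2014.

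[4] E. Uysal-Biyikoglu, B. Prabhakar, and A. El Gamal, "Energy-efficient packet transmission over a wireless link," *IEEE/ACM Trans. Netw.*, vol. 10, no. 4, 2002.

[5] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, vol. 60, no. 1, 2012.

[6] D. P. Bunde, "Power-aware scheduling for makespan and flow," arXiv:cs/0605126, 2006.

[7] B. T. Bacinoglu, E. Uysal-Biyikoglu, and C. E. Koksal, "Finite horizon energy-efficient scheduling with energy harvesting transmitters over fading channels," arXiv:1702.06390, 2017.

[8] P. Youssef-Massaad, L. Zheng, and M. Médard, "Bursty transmission and glue pouring: On wireless channels with overhead costs," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, 2008.

[9] S. Irani, S. Shukla, and R. Gupta, "Algorithms for power savings," *ACM Trans. Algorithms*, vol. 3, no. 4, 2007.

[10] J. Xu and R. Zhang, "Throughput optimal policies for energy harvesting wireless transmitters with non-ideal circuit power," arXiv:1204.3818, 2012.

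[11] Z. Nan, T. Chen, X. Wang, and W. Ni, "Energy-efficient transmission schedule for delay-limited bursty data arrivals under non-ideal circuit power consumption," arXiv:1403.4597, 2014.

[12] O. Orhan, D. Gündüz, and E. Erkip, "Energy harvesting broadband communication systems with processing energy cost," arXiv:1312.0054, 2013.

[13] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed scaling to manage energy and temperature," *J. ACM*, vol. 54, no. 1, 2007.

[14] R. Kumar, N. Nasiri, J. Paul, and S. Gopalakrishnan, "Job scheduling with battery recharging constraints," arXiv:2610.02447, 2026.

[15] A. M. Andrew, "Another efficient algorithm for convex hulls in two dimensions," *Inf. Process. Lett.*, vol. 9, no. 5, 1979.
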